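# Age and Value of Information Limits for Multi-Class Updates That Cannot Be Dropped

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server turns samples into updates for a monitor. Samples arrive as a Poisson process or are generated at will. Their classes and processing times are i.i.d. and unknown before admission, and the mean processing time is finite. Since slow samples may be the valuable ones, an admitted sample is never dropped. The server holds at most $m$ unfinished samples and switches among them at no cost. For every $m$ and every such distribution, we show that one explicit integral, plus the mean interarrival time, gives the minimum average age of information (AoI) to within absolute constant factors. The critical moment order for finite AoI is $2^m/(2^m-1)$, both in this system and for $m$ parallel non-preemptive servers. The achieving policy slows admissions as the samples in process accumulate service. Processor sharing with admission based on occupancy alone already fails at Pareto index $1+1/m$. When the monitor can choose which delivered update to display and values do not increase with age, the same integral gives the single-server tradeoff between AoI and value of information (VoI), up to absolute constants and a factor of two in the speed of value decay.

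## I. Introduction

Consider a server that analyzes camera frames for a monitor. A crowded scene takes longer to analyze than an empty one, and it also matters more. A server that abandons slow frames in favor of fresh ones will keep the monitor up to date mainly about empty scenes.

For this reason, Arafa and Yates [1] study multi-class updating under two rules: admission does not depend on the class of the arriving sample, and every admitted sample is finished. They enforce the rules with a server that holds one sample at a time, and they optimize its waiting times for AoI and VoI.

This protection against bias can be expensive. While a sample of length $Y$ is in process, the monitor accumulates age of at least $Y^2/2$. If $E[Y^2]=\infty$, every waiting policy has infinite AoI.

However, the two rules do not require a single slot. A server could set a slow sample aside, or continue it in the background, while it processes fresher ones. It can do this for only a limited number of samples, and eventually every slot will hold a slow one. We therefore ask

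<p align="center"><i>how fresh can the monitor be kept by a server that has m slots and never drops a sample?</i></p>

We answer this to within absolute constant factors for all i.i.d. processing times with finite mean. The critical moment order, which is $2$ for one slot, becomes $4/3$ for two slots, $8/7$ for three and $16/15$ for four. We then bound from both sides the value that can be delivered under an age budget.

### A. Related Work

For one slot, age-optimal waiting was found in [2], [3] and extended to classes and values in [1]. Our accounting of age through inter-sample times follows those papers. If samples may be discarded in service, long processing times can simply be cut off [4], [5]. In particular, Li, İnce and Uysal [5] show that a finite mean then suffices for finite AoI. Discarding in service is the source of bias that [1] seeks to avoid.

For multiple servers, [6] gives optimal scheduling under exponential service and near-optimal scheduling under new-better-than-used service. The AoI distribution of the Erlang loss system with exponential service is derived in [7]. Heavy tails are treated in [8] for preemptive last-come-first-served and infinite-server queues, where slow samples cannot block admissions. We are not aware of an earlier necessary and sufficient condition for finite optimal AoI with $m\ge2$ slots or non-preemptive servers.

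It is known that extra servers weaken the moment conditions for finite delay in first-come-first-served queues, because several large jobs must coincide to block the system [9], [10]. Arrivals there are uncontrolled. Control of admissions is what produces the exponential dependence on $m$ here.

### B. Notation

We write $[x]^+=\max(x,0)$ and $x\wedge y=\min(x,y)$. The symbol $d(t^\delta)$ stands for $\delta t^{\delta-1}dt$. We take $0^0=1$ and $1/\infty=0$.

## II. System Model

Samples arrive as a Poisson process of rate $\lambda\in(0,\infty]$, where $\lambda=\infty$ means generate-at-will. An arriving sample is either admitted or lost. The $n$th admitted sample has time-stamp $S_n$, class $i_n\in\{1,\dots,M\}$ and processing time $Y_n>0$.

The pairs $(i_n,Y_n)$ are i.i.d. Class $i$ has probability $p_i>0$ and processing time distribution function $F_i$. The overall processing time $Y$ has tail $\bar F(t)=P(Y>t)$ and mean $\mu<\infty$.

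The server has $m\ge1$ slots and one unit-speed processor, which it may divide arbitrarily among the occupied slots. Sample $n$ keeps its slot until it has received $Y_n$ units of service, and it is delivered at that time, $D_n$. We also consider a *parallel* variant with $m$ unit-speed non-preemptive servers, in which $D_n=S_n+Y_n$.

The monitor stores delivered updates and displays one at a time. The age $\Delta(t)$ is $t$ minus the time-stamp of the displayed update. If that update has class $i$, the value is $V(t)=\nu_i(\Delta(t))$, where $\nu_i:[0,\infty)\to[0,\infty)$ is nonincreasing. Displaying the freshest update gives the usual AoI, and doing so with $m=1$ gives the system of [1]. At time $S_0=0$, the server is empty and the monitor holds a fresh update of no value.

A causal policy chooses admissions, service rates and the display. Let $\mathcal H_n$ be generated by the policy's randomization, all arrival times and the first $n$ pairs. Then $S_{n+1}$ and the evolution of the system before $S_{n+1}$ are $\mathcal H_n$-measurable, and pair $n+1$ is independent of $\mathcal H_n$.

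Our converses thus hold even if $(i_n,Y_n)$ is revealed upon admission. The policies we construct learn it only upon delivery.

## III. Problem Formulation and Objective

The long-term averages are

$$
\overline{\rm AoI}=\limsup_{T\to\infty}\frac1T E\!\int_0^T\!\Delta(t)\,dt,\qquad
\overline{\rm VoI}=\limsup_{T\to\infty}\frac1T E\!\int_0^T\!V(t)\,dt. \tag{1}
$$

Our first objective is $\overline{\rm AoI}^*$, the infimum of $\overline{\rm AoI}$ over all causal policies. Our second is the largest $\overline{\rm VoI}$ subject to an age budget $\overline{\rm AoI}\le A$.

For $m\ge2$, a delivery need not empty the server, so the reduction to a single epoch used in [1], [3] is not available.

## IV. Main Result

We state the results in Section IV-A and discuss them in Section IV-B. Examples follow in Section V, and derivations in Sections VI and VII.

### A. Solution Summary

The processing time enters through its integrated tail

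$$
G(t)=\int_t^\infty\bar F(x)\,dx=E[(Y-t)^+]. \tag{2}
$$

With $\epsilon=2^{1-m}$, define the *age scale*

$$
\Gamma_m=\left(\int_0^\infty G(t)^{2-\epsilon}\,d(t^{\epsilon})\right)^{1/2}. \tag{3}
$$

For $j=1,\dots,m$, let $\delta_j=2^{j-m}$ and define the *waiting functions*

$$
h_j(s)=\int_0^s G(t)^{1-\delta_j}\,d(t^{\delta_j}). \tag{4}
$$

The *throttling policy* with parameter $a\ge1/\lambda$ shares the processor equally among the $N$ samples present. Let $e_1\ge\dots\ge e_N$ be the amounts of service they have received, let $N^+=\max(N,1)$, and set

$$
w=\max\{a,\ 6h_1(e_1),\dots,6h_N(e_N)\}. \tag{5}
$$

The policy admits samples at the instantaneous rate

$$
\eta=\frac{\mathbf 1\{N<m\}}{N^+w}. \tag{6}
$$

For finite $\lambda$, this means accepting an arrival with probability $\eta/\lambda$. In the parallel variant, the factor $N^+$ is omitted.

**Theorem 1.** *For every $m\ge1$, every $\lambda\in(0,\infty]$ and every processing time distribution with finite mean,*

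$$
\frac1{14}\Big(\Gamma_m+\frac1\lambda\Big)\le\overline{\rm AoI}^*\le47\Big(\Gamma_m+\frac1\lambda\Big). \tag{7}
$$

*In the parallel variant,*

$$
\frac16\Big(\Gamma_m+\frac1\lambda\Big)-\mu\le\overline{\rm AoI}^*\le47\Big(\Gamma_m+\frac1\lambda\Big). \tag{8}
$$

*In both systems, finite AoI is achievable if and only if $\Gamma_m<\infty$. The upper bounds are then met by throttling with $a=8\Gamma_m+1/\lambda$ and displaying the freshest update.*

**Corollary 1.** *Let $\kappa_m=2^m/(2^m-1)$. The following hold in both systems.*

*(a) If $E[Y^q]=\infty$ for some $q\in(1,\kappa_m)$, every policy has infinite AoI.*

*(b) If $E[Y^{\kappa_m}]\le b^{\kappa_m}<\infty$, then $\overline{\rm AoI}\le47(b+1/\lambda)$ is achieved by throttling with $a=8b+1/\lambda$ and with (4) replaced by*

$$
h_j(s)=b^{1-\gamma_j}s^{\gamma_j},\qquad\gamma_j=\frac{2^j-1}{2^m-1}. \tag{9}
$$

To describe the tradeoff with value, associate with an age budget $A$ the rate

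$$
r=\min\{\lambda,\ 1/\mu,\ A/\Gamma_m^2\}. \tag{10}
$$

For $\sigma\in\{1,2\}$, consider the following program over class thresholds:

$$
\begin{aligned}
U_\sigma(A)=\max_{\bar y_1,\dots,\bar y_M\ge0}\quad & r\sum_ip_i\int_0^{\bar y_i}F_i(x)\,\nu_i(\sigma x)\,dx\\
\text{s.t.}\quad & r\sum_ip_i\int_0^{\bar y_i}F_i(x)\Big(1+\frac xA\Big)dx\le1 .
\end{aligned}\tag{11}
$$

The *window rule* uses the thresholds that attain $U_2(A)$. It displays a delivered update $n$ whose age lies in $[2Y_n,2\bar y_{i_n})$ if there is one, and the freshest update otherwise.

**Theorem 2.** *Consider the single-processor system with $\Gamma_m<\infty$, and let $A\ge\Gamma_m+1/\lambda$.*

*(a) Every policy with $\overline{\rm AoI}\le A$ has $\overline{\rm VoI}\le400\,U_1(A)$.*

*(b) Throttling with $a=8/r$ and the window rule achieves $\overline{\rm AoI}\le71A$ and $\overline{\rm VoI}\ge U_2(A)/8$.*

### B. Discussion

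Since $\Gamma_1^2=E[Y^2]/2$, the quantity $2\Gamma_m^2$ acts as an effective second moment. The bounds in both theorems depend on $m$ only through it. It satisfies

$$
\frac{\mu}{\sqrt3}\le\Gamma_m\le\mu\left(\frac{E[Y^2]}{2\mu^2}\right)^{2^{-m}}. \tag{12}
$$

For the left side, $G(t)\ge\mu-t$ gives $\Gamma_m^2\ge\mu^2\int_0^1(1-v^{1/\epsilon})^2dv\ge\mu^2/3$. For the right side, let $Z$ have tail $G/\mu$, so that $E[Z]=E[Y^2]/(2\mu)$. Then $\Gamma_m^2\le\mu^{2-\epsilon}E[Z^\epsilon]\le\mu^{2-\epsilon}E[Z]^\epsilon$.

The exponent $2^{-m}$ comes from applying the waiting principle of [2], [3] recursively. If each admission causes an expected accumulated age $C$ by tying up a slot, then admitting every $w$ time units costs about $w+C/w$. The best choice gives about $\sqrt C$. While a slow sample holds one slot, the remaining slots face the same problem over that sample's lifetime. Hence *each slot contributes one more square root.*

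In Theorem 2, $U_1=U_2$ for fixed values. For the exponential values $\nu_ie^{-\alpha_ix}$ of [1], $U_2$ is $U_1$ with the decay rates doubled. This factor allows for the slowdown caused by sharing the processor.

The constants have not been optimized, and we do not identify an exactly optimal policy for $m\ge2$.

## V. Examples: Pareto and Hyperexponential Service

First let $\bar F(t)=(1+t)^{-\xi}$ with $\xi>1$. Then $G(t)=(1+t)^{1-\xi}/(\xi-1)$, and $\Gamma_m=\infty$ for $\xi\le\kappa_m$. For $\xi>\kappa_m$,

$$
\Gamma_m^2=\epsilon\,(\xi-1)^{\epsilon-2}\,\mathrm{Beta}\big(\epsilon,\,(2-\epsilon)(\xi-\kappa_m)\big).
$$

For fixed $m$ and $\lambda$, the optimal AoI therefore diverges like $(\xi-\kappa_m)^{-1/2}$ as $\xi\downarrow\kappa_m$.

For comparison, suppose that the processor is shared equally and that admissions occur at a finite rate depending only on $N$. Plain blocking is one such rule. By the insensitivity theorem [11, Thm. 1], in steady state and given $N=j$, the remaining processing times are i.i.d. with tail $G/\mu$.

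The largest reachable occupancy has some probability $\pi>0$, and it permits no admission until a sample finishes. The mean time to the next admission is thus at least $\pi\int_0^\infty(G/\mu)^m\,dt$. This mean equals the mean time since the last admission, which is at most the AoI. Such a rule therefore has infinite AoI whenever $\xi\le1+1/m$.

| Slots $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Occupancy-based rules need $\xi$ above | 2 | 3/2 | 4/3 | 5/4 | 6/5 |
| Optimal AoI is finite exactly for $\xi$ above | 2 | 4/3 | 8/7 | 16/15 | 32/31 |

To cover all the Pareto tails that throttling handles with $m$ slots, occupancy-based rules need at least $2^m-1$ slots.

Next consider two classes with exponential processing times. A rare class has probability $1/L$ and mean $L\ge2$, and the common class has mean $1$. Then $\mu<2$ and $e^{-t/L}\le G(t)\le2e^{-t/L}$, so

$$
e^{-1}L^{2^{-m}}\le\Gamma_m\le2L^{2^{-m}}.
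$$

With generate-at-will sampling and one processor, the optimal AoI has order $L^{1/2}$ for one slot, $L^{1/4}$ for two and $L^{1/8}$ for three. It stays bounded as $L\to\infty$ if and only if $m\ge\log_2\log_2L-O(1)$.

## VI. Derivation of Theorem 1

Let $n(t)$ be the number of admissions in $[0,t]$. Let $u(t)=t-S_{n(t)}$ be the time since the last admission, so that $\Delta(t)\ge u(t)$.

### A. Lower Bound

With one processor, $\sum_{n\le n(T)}(Y_n\wedge K)\le T+mK$ for every $K>0$. The event $\{S_n\le T\}$ is independent of $Y_n$, so $E[n(T)]\,E[Y\wedge K]\le T+mK$. Also $E[n(T)]\le\lambda T$. Hence

$$
\bar r\triangleq\limsup_{T\to\infty}\frac{E[n(T)]}T\le\min\{\lambda,1/\mu\}. \tag{13}
$$

On $[0,T]$, the graph of $u$ consists of $n(T)+1$ ramps, so $\int_0^Tu\,dt\ge T^2/(2n(T)+2)$. Jensen's inequality gives

$$
\overline{\rm AoI}\ge\tfrac12\max\{1/\lambda,\ \mu\}. \tag{14}
$$

The bound $1/(2\lambda)$ also holds in the parallel variant.

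The effect of the slots is captured by the recursion

$$
g_0(t)=t,\qquad g_k(t)^2=\int_0^t\bar F(x)\,g_{k-1}(x)\,dx. \tag{15}
$$

Each $g_k$ is continuous and nondecreasing, and $g_k(t)\le t$ by induction. Put $b_k=[g_k-\mu]^+$ and $B_k(x)=\int_0^xb_k(t)\,dt$.

A *$k$-schedule on $[0,x]$* is a nondecreasing sequence $S_1,S_2,\dots$ in $[0,x)\cup\{\infty\}$ with two properties:

- $S_n$ is a function of the first $n-1$ pairs and of randomness independent of all pairs.
- If $S_n<\infty$, fewer than $k$ indices $1\le l<n$ have $S_l+Y_l>S_n$.

In both systems, sample $l$ holds a slot throughout $[S_l,S_l+Y_l)$. The admissions of any policy before time $x$ therefore form an $m$-schedule.

**Lemma 1.** *Every $k$-schedule on $[0,x]$ satisfies $E\int_0^xu\,dt\ge B_k(x)$.*

*Proof.* We first show that, for $k\ge1$ and $0\le z\le x'$,

$$
\frac{(x'-z)^2}2+E[B_{k-1}(Y\wedge z)]+E[B_k([z-Y]^+)]\ge B_k(x'). \tag{16}
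$$

Almost everywhere on $\{g_k>\mu\}$, Markov's inequality gives

$$
g_k'(t)=\frac{\bar F(t)g_{k-1}(t)}{2g_k(t)}\le\frac{t\bar F(t)}{2\mu}\le\frac12 .
$$

Thus $b_k$ is $\frac12$-Lipschitz. With $\beta=b_k(z)$ and $d=x'-z$,

$$
B_k(x')-B_k(z)-d^2/2\le\beta d-d^2/4\le\beta^2 .
$$

Since $b_k$ is nondecreasing, $B_k(z)-E[B_k([z-Y]^+)]\le\beta\mu$. It remains to check that $E[B_{k-1}(Y\wedge z)]\ge\beta^2+\beta\mu$. This is trivial if $\beta=0$. Otherwise $g_k(z)=\beta+\mu$, and

$$
E[B_{k-1}(Y\wedge z)]=\int_0^z\bar F\,b_{k-1}\,dt\ge g_k(z)^2-\mu^2=\beta^2+2\beta\mu .
$$

This proves (16).

We now use induction on $k$. A $0$-schedule has no admissions, so $u(t)=t\ge b_0(t)$.

For $k\ge1$, call the first admitted sample a *leader*. After a leader $n$, the next leader is the first sample admitted at or after $S_n+Y_n$. Let $Y^{(j)}$ be the processing time of the $j$th leader, and let $z_j$ be the time left until $x$ at its admission. Put $x_0=x$ and $x_j=[z_j-Y^{(j)}]^+$. If there is no $j$th leader, put $z_j=x_j=0$.

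The interval from $x-x_{j-1}$ to $x-x_j$ has two parts. The first has length $x_{j-1}-z_j$ and no admission in its interior. It contributes at least $(x_{j-1}-z_j)^2/2$ to $\int u\,dt$.

The second part has length $Y^{(j)}\wedge z_j$. Given the history through the leader's pair, the later admissions in this part form a $(k-1)$-schedule. Its conditional expected contribution is therefore at least $B_{k-1}(Y^{(j)}\wedge z_j)$.

Whether sample $n$ is the $j$th leader, and in that case the values of $x_{j-1}$ and $z_j$, are determined before $Y_n$ is revealed. By (16), the expected contribution of the two parts is at least $E[B_k(x_{j-1})]-E[B_k(x_j)]$.

These bounds telescope. The leaders' processing times are fresh draws of $Y>0$, so $x_j\to0$ almost surely. Bounded convergence completes the proof. ∎

**Lemma 2.** $g_m(\infty)\ge\Gamma_m/4$.

*Proof.* We claim that for $0\le s\le t$ and $\delta=2^{-k}$,

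$$
g_k(t)\ge\tfrac12\,s^{\delta}\,\big(G(s)-G(t)\big)^{1-\delta}. \tag{17}
$$

This is clear for $k=0$. If it holds for $k$, then

$$
g_{k+1}(t)^2\ge\frac{s^\delta}2\int_s^t\bar F(x)\big(G(s)-G(x)\big)^{1-\delta}dx
=\frac{s^\delta\big(G(s)-G(t)\big)^{2-\delta}}{2(2-\delta)},
$$

which gives (17) for $k+1$.

The function $G$ is continuous, and it is strictly decreasing where it is positive. Let $\psi$ be its inverse on $(0,\mu]$. Substitute $y=G(x)$ in (15), and apply (17) with $k=m-1$, $t=\psi(y)$ and $s=\psi(2y)$:

$$
g_m(\infty)^2=\int_0^\mu g_{m-1}(\psi(y))\,dy
\ge\frac12\int_0^{\mu/2}\psi(2y)^\epsilon y^{1-\epsilon}dy
\ge\frac18\int_0^\mu\psi(z)^\epsilon z^{1-\epsilon}dz .
$$

By Tonelli's theorem, $\Gamma_m^2=(2-\epsilon)\int_0^\mu\psi(z)^\epsilon z^{1-\epsilon}dz$. Thus $g_m(\infty)^2\ge\Gamma_m^2/16$. ∎

Take $k=m$ in Lemma 1, divide by $x$ and let $x\to\infty$. With Lemma 2, this shows in both systems that

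$$
\overline{\rm AoI}\ge\Gamma_m/4-\mu .
$$

Together with $1/\lambda\le2\,\overline{\rm AoI}$, this gives the lower bound in (8). With one processor, (14) also gives $\mu\le2\,\overline{\rm AoI}$. Hence $\Gamma_m\le12\,\overline{\rm AoI}$, and the lower bound in (7) follows.

### B. Upper Bound

We analyze throttling for a class of waiting functions that includes both (4) and (9).

**Lemma 3.** *Let $h_1,\dots,h_m$ be continuous, nondecreasing and positive on $(0,\infty)$. Suppose that $h_m(s)=s$ and that $h_j(s)/\sqrt s$ is nonincreasing for $j<m$. Suppose also that, for a finite $b$,*

$$
\int_0^\infty\bar F\,h_1\,ds\le b^2,\qquad
\int_0^L\bar F\,h_{j+1}\,ds\le h_j(L)^2\quad(j<m,\ L>0). \tag{18}
$$

*If $a\ge\max\{4\mu,1/\lambda\}$, then throttling with the freshest update displayed has*

$$
\overline{\rm AoI}\le3a+180\,b^2/a \tag{19}
$$

*in both systems.*

*Proof.* We treat the single processor first. Let $\rho=\mu/a\le1/4$.

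*Step 1: Virtual time.* Use the standard processor-sharing clock $d\tau=dt/N^+$. On this clock, sample $n$ stays for exactly $Y_n$. Admissions have intensity $\mathbf 1\{N<m\}/w\le1/a$, so they can be constructed by thinning a Poisson process of rate $1/a$. Comparison with the M/G/$\infty$ queue fed by that process gives two facts, in which $Q$ is Poisson with mean $\rho$.

- (P1) At each virtual time, $N$ is stochastically at most $Q$.
- (P2) Condition on the history through an admission, including all processing times admitted so far. The number of *later* samples present $s$ virtual time units afterward is stochastically at most $Q$.

*Step 2: Groups.* A *$j$-group* is a set of $j$ samples that are present together at some time. It is born when its last member is admitted, and it dies when any member leaves. Its virtual lifetime $L$ is determined by the history at its birth. With $H_j(L)=\int_0^Lh_j(s)\,ds$, define

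$$
J_j=E\sum H_j(L),
$$

where the sum is over the $j$-groups born in virtual time $[0,T]$. By (18), $J_1\le(T/a)\,E[H_1(Y)]\le Tb^2/a$.

For $j<m$, each $(j+1)$-group arises in exactly one way from a $j$-group and a sample admitted during that group's life. When a $j$-group has lived for time $s$, we have $e_j\ge s$. The admission intensity is then at most $1/(6h_j(s))$.

The new group lives for at most $Y\wedge L$, and $E[H_{j+1}(Y\wedge L)]\le h_j(L)^2$ for fixed $L$ by (18). Integrating against the admission intensity gives

$$
J_{j+1}\le E\sum h_j(L)^2\int_0^L\frac{ds}{6h_j(s)} .
$$

For $s\le L$ we have $h_j(s)\ge h_j(L)\sqrt{s/L}$. This implies both

$$
h_j(L)^2\int_0^L\frac{ds}{h_j(s)}\le2Lh_j(L)
\qquad\text{and}\qquad
H_j(L)\ge\tfrac23Lh_j(L).
$$

Hence $J_{j+1}\le J_j/2$, and

$$
J_j\le2^{1-j}\,Tb^2/a,\qquad j=1,\dots,m. \tag{20}
$$

*Step 3: The average wait.* By (5), $w\le a+6\sum_{j\le N}h_j(e_j)$. The $j$ oldest samples present form a group that has lived for exactly $e_j$. Moreover, $N$ equals $j$ plus the number of samples present that were admitted after this group's birth.

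Real time $[0,T]$ is contained in virtual time $[0,T]$. Summing over all groups and using (P1) and (P2), we obtain

$$
E\int_0^TN^+w\,dt\le E\int_0^T(N^+)^2w\,d\tau
\le aT\,E[\max(Q,1)^2]+6\sum_jE[(j+Q)^2]\,J_j .
$$

Here $E[\max(Q,1)^2]=\rho+\rho^2+e^{-\rho}\le1.1$, and

$$
\sum_{j\ge1}2^{1-j}E[(j+Q)^2]\le\sum_{j\ge1}2^{1-j}\Big(j^2+\frac j2+\frac5{16}\Big)<15 .
$$

By (20),

$$
E\int_0^TN^+w\,dt\le T\,(1.1a+90\,b^2/a). \tag{21}
$$

*Step 4: Time since admission.* Let $X_n=S_n-S_{n-1}$. Since $\eta$ is the real-time admission intensity,

$$
E\int_0^T\eta u^2\,dt=E\sum_{n\le n(T)}X_n^2\le2E\int_0^Tu\,dt .
$$

When $N<m$, we have $u\le\eta u^2/4+1/\eta=\eta u^2/4+N^+w$. When $N=m$, no sample has left since the last admission, so $u=me_m\le N^+w$. Integrating these bounds gives

$$
E\int_0^Tu\,dt\le\frac12E\int_0^Tu\,dt+E\int_0^TN^+w\,dt .
$$

The left side is finite because $u\le T$. By (21),

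$$
E\int_0^Tu\,dt\le T\,(2.2a+180\,b^2/a). \tag{22}
$$

*Step 5: Age.* Every sample admitted after the freshest delivered one is still present. Therefore $\Delta(t)\le u(t)+\sum_{n\text{ present}}X_n$, and

$$
\int_0^T(\Delta-u)\,dt\le\sum_{n\le n(T)}X_n(D_n-S_n).
$$

The delay $D_n-S_n$ is the integral of $N$ over $Y_n$ units of virtual time. By (P2), its conditional mean given the history up to $S_n$, excluding $Y_n$, is at most $\mu\,(N(S_n^-)+1+\rho)$.

Since $N$ does not increase between admissions, $\sum_{n\le n(T)}X_nN(S_n^-)\le\int_0^TN\,dt$. By (P1), $E\int_0^TN\,dt\le E\int_0^TN^2d\tau\le(\rho+\rho^2)T$. Also $\sum_{n\le n(T)}X_n\le T$. Hence

$$
E\int_0^T(\Delta-u)\,dt\le\mu(1+\rho)^2T\le0.4\,aT .
$$

Adding (22) proves (19).

In the parallel variant, real time equals virtual time and $D_n-S_n=Y_n$. When $N=m$, we have $u=e_m\le w$. The same steps apply with $N^+$ replaced by $1$. ∎

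It remains to check the hypotheses of Lemma 3 for (4). Clearly $h_m(s)=s$. The ratio $h_j(s)/s^{\delta_j}$ is a weighted average of the nonincreasing function $G^{1-\delta_j}$ over $[0,s]$. It is therefore nonincreasing and at least $G(s)^{1-\delta_j}$. For $j<m$ we have $\delta_j\le1/2$, so $h_j(s)/\sqrt s$ is nonincreasing.

Writing $\delta=\delta_j$ and exchanging the order of integration,

$$
\int_0^L\bar F\,h_{j+1}\,ds\le\int_0^LG^{2-2\delta}\,d(t^{2\delta})
=\int_0^L2t^\delta G^{1-\delta}\,dh_j\le\int_0^L2h_j\,dh_j=h_j(L)^2 .
$$

Similarly, $\int_0^\infty\bar F\,h_1\,ds=\int_0^\infty G\,dh_1=\Gamma_m^2$. Thus (18) holds with $b=\Gamma_m$.

By (12), $a=8\Gamma_m+1/\lambda$ is at least $4\mu$. Lemma 3 gives $\overline{\rm AoI}\le46.5\,\Gamma_m+3/\lambda$, which proves Theorem 1. ∎

### C. The Moment Condition

For Corollary 1(a), monotonicity of $G$ and $\bar F$ gives

$$
\Gamma_m^2\ge t^\epsilon G(t)^{2-\epsilon}\ge t^2\bar F(2t)^{2-\epsilon}.
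$$

Since $\kappa_m=2/(2-\epsilon)$, this reads $\bar F(2t)\le(\Gamma_m/t)^{\kappa_m}$. A finite $\Gamma_m$ therefore forces $E[Y^q]<\infty$ for all $q\in(1,\kappa_m)$.

For part (b), note that $\gamma_m=1$ and $\kappa_m=1+\gamma_1$. For $j<m$, we have $\gamma_j\le1/2$ and $\gamma_{j+1}=2\gamma_j+\gamma_1$. The moment assumption gives $\int_0^\infty\bar F(s)s^{\gamma_1}ds\le b^{1+\gamma_1}$, which is the first inequality in (18). It also gives

$$
\int_0^L\bar F\,h_{j+1}\,ds\le b^{1-\gamma_{j+1}}L^{2\gamma_j}\,b^{1+\gamma_1}=h_j(L)^2 .
$$

Since $b\ge\mu$, Lemma 3 applies with $a=8b+1/\lambda$. ∎

## VII. Derivation of Theorem 2

### A. Converse

The main step is to show that an age budget limits the admission rate $\bar r$ in (13), even if admissions come in bursts.

**Lemma 4.** *With one processor and $\Gamma_m<\infty$, every policy satisfies $\bar r\,\Gamma_m^2\le384\,\overline{\rm AoI}$.*

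*Proof.* The ratio $g_k(t)/t$ is nonincreasing. This follows by induction from

$$
\frac{g_k(t)^2}{t^2}=\int_0^1\bar F(ty)\,\frac{g_{k-1}(ty)}{ty}\,y\,dy .
$$

Write $g=g_{m-1}$ and fix $K>0$. Let $R(t)$ be the largest remaining processing time among the samples present, capped at $K$. Set $R(t)=0$ if the server is empty. Then $t+R(t)$ is nondecreasing.

The index $n(t)$ is a stopping time for $(\mathcal H_n)$, and $R=R(t)$ is $\mathcal H_{n(t)}$-measurable. One slot remains occupied during $[t,t+R)$. Given $\mathcal H_{n(t)}$, the later admissions before $t+R/2$ thus form an $(m-1)$-schedule. Lemma 1 gives

$$
E\Big[\int_t^{t+R/2}(u(v)+\mu)\,dv\ \Big|\ \mathcal H_{n(t)}\Big]\ge\int_0^{R/2}g(x)\,dx\ge\frac{R\,g(R)}8 . \tag{23}
$$

For fixed $v$, let $I_v=\{t:R(t)>0,\ t\le v\le t+R(t)/2\}$. If $t'<t$ both lie in $I_v$, then

$$
R(t)\ge t'+R(t')-t\ge2v-t'-t\ge v-t' .
$$

So $I_v$ lies in an interval of length $\ell=v-\inf I_v$, and $R\ge\ell$ on $I_v$ except possibly at its left endpoint. Hence $\int_{I_v}dt/R(t)\le1$.

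Divide (23) by $R$ on $\{R>0\}$, integrate over $t\in[0,T]$, and exchange the integrals. Since $g(0)=0$, this yields

$$
E\int_0^Tg(R(t))\,dt\le8E\int_0^{T+K}(u(v)+\mu)\,dv . \tag{24}
$$

The service rates sum to at most one. Thus $g(R(t))$ is at least the sum, over the samples present, of the service rate times $g$ of the capped remaining work. Over its stay, a finished sample $n$ contributes at least $\int_0^{Y_n\wedge K}g(x)\,dx$. This quantity is at most $K^2$, and by (15) it has mean $g_m(K)^2$. At most $m$ samples are unfinished at time $T$, so

$$
E\int_0^Tg(R(t))\,dt\ge E[n(T)]\,g_m(K)^2-mK^2 .
$$

Combine this with (24), divide by $T$, and let $T\to\infty$ and then $K\to\infty$. By (14),

$$
\bar r\,g_m(\infty)^2\le8(\overline{\rm AoI}+\mu)\le24\,\overline{\rm AoI}.
$$

Lemma 2 completes the proof. ∎

Now take a policy with $\overline{\rm AoI}\le A$. By (13) and Lemma 4, $\bar r\le384r$. For all large $T$, we therefore have $E[n(T)]\le400rT$ and $E\int_0^T\Delta\,dt\le2AT$. Define

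$$
f_i(x)=\frac1{400T}\sum_{n\ge1}P\big(S_n+x\le T,\ i_n=i,\ \text{update }n\text{ is displayed at time }S_n+x\big).
$$

Display at age $x$ requires $Y_n\le x$, and $\{S_n\le T\}$ is independent of pair $n$. Hence $f_i\le rp_iF_i$. Since one update is displayed at a time,

$$
\sum_i\int_0^\infty\Big(1+\frac xA\Big)f_i(x)\,dx\le\frac3{400},
\qquad
\frac1TE\int_0^TV\,dt=400\sum_i\int_0^\infty\nu_i(x)f_i(x)\,dx .
$$

Replace $f_i(x)$ by $rp_iF_i(x)\mathbf 1\{x\le\bar y_i\}$, with $\bar y_i$ chosen to preserve its integral. This moves mass toward smaller $x$. It cannot increase the first sum, and it cannot decrease the second because $\nu_i$ is nonincreasing.

The resulting thresholds are feasible in (11). Thus $\frac1TE\int_0^TV\,dt\le400\,U_1(A)$ for all large $T$, which proves part (a).

### B. Achievability

Let $a=8/r$. From (10), (12) and $A\ge\Gamma_m+1/\lambda$,

$$
\max\{8\mu,\ 8/\lambda\}\le a\le16A,\qquad\Gamma_m^2/a\le A/8 .
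$$

In particular, $\rho=\mu/a\le1/8$. By Lemma 3, the freshest update has average age at most $48A+22.5A=70.5A$.

Realize the policy through a real-time Poisson process of *candidates* with rate $1/a$. Each candidate is admitted with probability $a\eta$, which equals one when the server is empty.

Give every candidate, admitted or not, an independent pair. A candidate at time $s$ with pair $(i,y)$ has the window $[s+2y,\,s+2\bar y_i)$. By the constraint in (11), the expected number of windows covering any fixed time is at most

$$
\frac1a\sum_ip_i\int_0^{2\bar y_i}F_i(x/2)\,dx\le\frac14 . \tag{25}
$$

The expected sum of the ages of the corresponding candidates is at most

$$
\frac1a\sum_ip_i\int_0^{2\bar y_i}x\,F_i(x/2)\,dx\le\frac A2 .
$$

The displayed age is at most this sum plus the age of the freshest update. Hence $\overline{\rm AoI}\le71A$.

For the value, we use the Mecke formula [12, Thm. 4.1]. It states that the expected sum of a nonnegative functional over the points of a Poisson process equals the integral, against the intensity measure, of the functional's mean when a point is inserted into the process.

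Insert a candidate at time $s$ with pair $(i,y)$, and fix $x\in[2y,2\bar y_i)$. This candidate is displayed at time $s+x$ unless one of three events occurs.

1. *The server is occupied just before $s$.* The busy time is at most the admitted work. The probability of this event, averaged over $s$ in any interval $[0,T']$, is therefore at most $\rho\le1/8$.
2. *The server is empty just before $s$, but the candidate is not delivered by $s+2y$.* By (P2), its delay exceeds $y$ by at most $\rho y$ in expectation. By Markov's inequality, this event has probability at most $\rho\le1/8$.
3. *Another candidate's window covers $s+x$.* By (25), this has probability at most $1/4$.

On average over $s\in[0,T']$, the candidate is thus displayed at age $x$ with probability at least $1/2$. Take $T'=T-2\max_i\bar y_i$ and let $T\to\infty$. Then

$$
\overline{\rm VoI}\ge\frac1{2a}\sum_ip_i\int_0^{2\bar y_i}F_i(x/2)\,\nu_i(x)\,dx=\frac{U_2(A)}8 ,
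$$

which proves part (b). ∎
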